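# Deciding whether a lexicographic probability factorizes is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two variables with finitely many values may be called independent, with respect to a lexicographic probability, when its preferences are represented by a product of nonstandard measures. We show that deciding this from rational probability tables is complete for the existential theory of the reals. Hardness persists when no point belongs to more than two layers, the variables are lex-independent and kr-independent, and the premises of Contraction and Intersection hold for the factorization in question. With three layers per point, it also holds for maximal sets of desirable gambles. In contrast, the problem is polynomial when layers are disjoint, and it is in NP when one variable has a bounded number of values. We also show that factorizations of rational tables can require any prescribed real algebraic number.

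*Keywords:* Lexicographic probabilities; Nonstandard measures; Graphoid properties; Sets of desirable gambles; Existential theory of the reals

## 1. Introduction

This paper determines the cost of defining independence by factorization for lexicographic probabilities.

Our starting point is Cozman's study of graphoid properties [7]. For full conditional probabilities he examines the concept of Kohlberg and Reny [13], called *kr-independence*, which fails Contraction and Intersection. For lexicographic probabilities he proposes *lex-independence*, which is based on conditioning and also fails Contraction. One could demand more, namely that preferences be represented by a product of nonstandard measures. Cozman sets this option aside as apparently hard to interpret and handle [7, Section 4.3]. It is the "strong independence" of Blume, Brandenburger and Dekel [4,5]. As that name has another meaning for credal sets, we call it *ns-independence*.

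One might hope to obtain ns-independence by combining lex-independence, kr-independence and some manageable further condition. We show that any such condition is as hard to check as the solvability of arbitrary polynomial systems over the reals. This remains true when all premises of Contraction and Intersection are granted.

It is known that ns-independence is stronger than the preference axiom of Ref. [4], and that it can be expressed through sequences or polynomial families of product measures [5,8,9]. We know of no earlier hardness result for it. The closest is Hansen's theorem that verifying trembling hand perfection in three-player games is ∃ℝ-complete [11]. By Ref. [5], that problem asks whether *some* factorizing lexicographic probability supports a strategy profile. Likewise, ∃ℝ-completeness for probability logics with independence [12] concerns the existence of a model. In our problem the model is completely specified, and every preference between gambles can be computed from the input. For a probability measure the question would be whether a given matrix has rank one.

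Section 2 fixes terminology, Section 3 gives upper bounds, and Section 4 proves the lower bound and draws its consequences.

## 2. Basics: lexicographic probabilities and nonstandard measures

The possibility space $\Omega$ is finite, a *gamble* is a real function on $\Omega$, and $\mathbb I_H$ is the indicator of event $H$. A *lexicographic probability* is a sequence $\rho=(\mathbb P_0,\dots,\mathbb P_K)$ of probability measures, its *layers*, such that each point has positive probability in some layer. The *sign* of a gamble $f$ is the sign of the first nonzero expectation among $\mathbb E_0[f],\dots,\mathbb E_K[f]$, and is zero if there is none.

The *depth* of $\rho$ is the largest number of layers that give positive probability to a single point. Depth one corresponds to full conditional probabilities. Any $\rho$ has an *associated* full conditional probability, which conditions on $H$ using the first layer that gives $H$ positive probability. Say that $\rho$ is *decisive* if only the zero gamble has sign zero. Its gambles of positive sign then form a maximal set of desirable gambles.

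Suppose all pairs of values of $X$ and $Y$ are possible. The variables are *lex-independent* if $f(X)\mathbb I_{A\cap B}$ and $f(X)\mathbb I_A$ have the same sign for all $f$ and all nonempty events $A$ determined by $X$ and $B$ determined by $Y$, and likewise with $X$ and $Y$ exchanged. They are *kr-independent* if the associated full conditional probability of $(X,Y)$ is the limit of the conditional probabilities of a sequence of positive product measures.

Let $\mathbb F$ be an ordered field containing $\mathbb R$. For $a,b\in\mathbb F$ with $b\ge0$, write $a=O(b)$ if $|a|\le cb$ for some real $c>0$. Write $a=o(b)$, or $a\ll b$, if this holds for every real $c>0$. Elements that are $o(1)$ are *infinitesimal*. If $a=O(1)$, its standard part $\operatorname{st}(a)$ is the real number infinitesimally close to it.

A function $\mu:\Omega\to\mathbb F$ *represents* $\rho$ if $\mu(f)=\sum_\omega f(\omega)\mu(\omega)$ has the sign of $f$ for every gamble $f$. Normalization plays no role and is omitted. The next fact is standard [4,9,10].

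**Lemma 1.** *If $\lambda_0\gg\dots\gg\lambda_K>0$, then $\sum_k\lambda_k\mathbb P_k$ represents $\rho$. If the layers are linearly independent, every representation has this form.*

**Proof.** In $\sum_k\lambda_k\mathbb E_k[f]$ the first nonzero term dominates, which proves the first claim. For the second, choose gambles $f_k$ with $\mathbb E_k[f_k]=1$ and $\mathbb E_l[f_k]=0$ for $l\ne k$. Put $\lambda_k=\mu(f_k)>0$. For any $f$, the gamble $f-\sum_k\mathbb E_k[f]f_k$ has sign zero, so $\mu(f)=\sum_k\lambda_k\mathbb E_k[f]$. As $f_k-cf_{k+1}$ has positive sign for every real $c$, we get $\lambda_{k+1}\ll\lambda_k$. □

Say that $X$ and $Y$ are *ns-independent* given $Z$, written $(X\perp\!\!\!\perp Y\mid Z)$, if for each possible $z$ there are a field $\mathbb F$ and nonnegative $\mathbb F$-valued functions $p,q$ such that

$$\sum_{x,y}f(x,y)p(x)q(y)\quad\text{has the sign of}\quad f(X,Y)\,\mathbb I_{\{Z=z\}}$$

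for every real function $f$. We omit a constant $Z$.

Four graphoid properties are immediate. Symmetry holds by definition. For Redundancy, $(X\perp\!\!\!\perp Y\mid X)$, note that a table with one nonzero row is a product. From a factorization $p(x)q(w,y)$ we get Decomposition by summing over $w$, and Weak Union by fixing $w$. The two remaining properties read as follows for constant $Z$:

**Contraction:** $(X\perp\!\!\!\perp Y)\wedge(X\perp\!\!\!\perp W\mid Y)\Rightarrow(X\perp\!\!\!\perp(W,Y))$.

**Intersection:** $(X\perp\!\!\!\perp Y\mid W)\wedge(X\perp\!\!\!\perp W\mid Y)\Rightarrow(X\perp\!\!\!\perp(W,Y))$.

The input to the *factorization problem* is a lexicographic probability on the product of the value sets of two variables, with each layer given as a table of rational numbers. The question is whether the variables are ns-independent.

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of finite systems of polynomial equations and inequalities with integer coefficients. It contains NP. We use the following theorem of Abrahamsen, Adamaszek and Miltzow [1]: it is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all unknowns in $[1/2,2]$. This problem is called ETR-INV.

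## 3. Upper bounds

Deleting a layer that is a linear combination of earlier layers changes no sign. So in this section we take layers to be linearly independent. For real $e>0$, let $\Phi(e)$ be the following system in real unknowns $p>0$, $q\ge0$ and $\lambda$:

$$p(x)q(y)=\sum_k\lambda_k\mathbb P_k(x,y)\ \text{ for all }x,y,\qquad \lambda_K\ge1,\qquad \lambda_{k+1}\le e\lambda_k\ \text{ for }k<K.$$

The next lemma restates the known description by sequences [5,9].

**Lemma 2.** *$X$ and $Y$ are ns-independent if and only if $\Phi(e)$ is solvable for every $e>0$.*

**Proof.** By Lemma 1, a rescaled product representation solves $\Phi(e)$ in $\mathbb F$, and hence in the real closure of $\mathbb F$. Tarski's transfer principle gives a real solution. Conversely, solutions for $e=1,1/2,1/3,\dots$ define a solution with infinitesimal $e$ in a nonprincipal ultrapower of $\mathbb R$. By Lemma 1, that solution is a product representation. □

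In the next theorem, part (a) uses a known way to eliminate an infinitesimal [6]. Part (b) is essentially the linear test behind kr-independence [13].

**Theorem 1.** *The factorization problem is (a) in ∃ℝ; (b) solvable in polynomial time for inputs of depth one; (c) in NP when the number of values of $X$ is bounded by a constant.*

**Proof.** (a) Let $L$ be the input length and $E$ the set of $e>0$ for which $\Phi(e)$ is solvable. This set is closed upward. Eliminating one block of quantifiers [3, Theorem 14.16] describes $E$ by sign conditions on univariate integer polynomials whose coefficients have at most $2^{L^c}$ bits, for an absolute integer constant $c$.

If $E$ has a finite positive infimum, that infimum is a root of a nonzero polynomial in this description. By Cauchy's bound it exceeds $e_0=2^{-2^{L^c+1}}$. Hence $E=(0,\infty)$ if and only if $\Phi(e_0)$ is solvable. The number $e_0$ is defined from $1/2$ by $L^c+1$ squaring equations.

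(b) Let $k(x,y)$ be the layer of $(x,y)$, and $\pi(x,y)$ its probability there. In logarithms, $\Phi(e)$ becomes

$$a(x)+b(y)-l_{k(x,y)}=\log\pi(x,y),\qquad l_k-l_{k+1}\ge\log(1/e).$$

The condition $l_K\ge0$ can be met by adding a constant to $a$ and $l$. This system is solvable for all $e$ exactly when two conditions hold: the equations are solvable, and their homogeneous version has a solution with all $l_k-l_{k+1}\ge1$. For sufficiency, add large multiples of the homogeneous solution. For necessity, subtract a fixed solution of the equations from a solution for small $e$.

The second condition is a linear program. For the first, factor refinement [2] finds in polynomial time pairwise coprime integers $n_j>1$ and integer tables $c_j$ such that $\pi=\prod_j n_j^{c_j}$. The numbers $\log n_j$ are linearly independent over $\mathbb Q$. So $\log\pi$ is orthogonal to the rational left kernel of the coefficient matrix exactly when every $c_j$ is. Gaussian elimination decides this.

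(c) For fixed $(e,p)$, slack variables turn $\Phi(e)$ into a linear system $A(e,p)v=b$, $v\ge0$, where the entries of $A$ are affine in $(e,p)$. If this system is solvable, it has a basic solution, specified by the rows and columns of a nonsingular square submatrix. There are finitely many such choices. So in a positive instance one choice works for arbitrarily small $e$, with $p$ depending on $e$.

Guess this choice. By Cramer's rule, the assertion that it works for arbitrarily small $e$ is a first-order sentence with a bounded number of real variables. Its polynomials have polynomial degree and coefficient length, and can be computed by interpolation. Such sentences are decidable in polynomial time [3, Chapter 14]. If the sentence is true, then $E=(0,\infty)$. □

## 4. The lower bound

Here is the main result.

**Theorem 2.** *From an instance of ETR-INV one can compute in polynomial time two rational lexicographic probabilities $\rho^-$ and $\rho^+$ on the product of the value sets of variables $W,X,Y$, with $W$ binary. The first has depth two, and the second is decisive and has depth at most three. For each of them:*

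1. *$X$ and $(W,Y)$ are lex-independent and kr-independent;*
2. *$(X\perp\!\!\!\perp Y)$, $(X\perp\!\!\!\perp W\mid Y)$ and $(X\perp\!\!\!\perp Y\mid W)$ hold;*
3. *$(X\perp\!\!\!\perp(W,Y))$ holds if and only if the instance is solvable.*

*In particular, the factorization problem is ∃ℝ-complete.*

The proof rests on the fact that overlapping layers leave room for hidden numbers.

**Example 1.** Take three points and the layers $(1/3,1/3,1/3)$ and $(0,1/3,2/3)$. By Lemma 1, the representations are the vectors $m\,(1,\,1+\sigma,\,1+2\sigma)$ with $m>0$ and $\sigma$ a positive infinitesimal. Now append a copy of these layers on three further points, with parameter $\sigma'$. The preferences say nothing about $\sigma/\sigma'$, which can be any positive real number. □

We store the unknowns of a polynomial system in such ratios, and let the $2\times2$ minors of a product table compute with them. Encoding arithmetic in a degenerate configuration follows Mnëv [15]. Extracting squares from second-order terms at a small scale is an idea also used by Miltzow and Schmiermann [14].

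### 4.1. From equations to circuits

An *elementary system* has unknowns $t_0,\dots,t_n\in[0,M]$, where $M$ is a positive integer and $t_0=1$. Its equations have the forms $t_g+t_h=t_i$ and $t_gt_h=t_i$. An instance of ETR-INV becomes an elementary system with $M=4$. Write $x=1$ as $t_0t_0=x$ and $xy=1$ as $xy=t_0$. Express $x\in[1/2,2]$ by $x+x=x'$ and $t_0+x''=x'$, with new unknowns $x',x''$.

We first pass to sums of squares. Replace each addition and each multiplication, respectively, by

$$(t_g+t_h)^2+t_0^2=t_i^2+t_0^2,\qquad (t_g+t_h)^2+t_0^2+t_i^2=(t_0+t_i)^2+t_g^2+t_h^2 .$$

The second equation says $t_gt_h=t_0t_i$. For $1\le i\le n$, introduce an unknown $t_i'$ and the equation $(t_i+t_i')^2=(t_0+\dots+t_0)^2$, with $M$ summands on the right. Include the equation $t_0^2=t_0^2$. Finally, introduce an unknown $t_*$ and add $t_*^2$ to every left side. Denote the resulting homogeneous system by

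$$Q_j(t)=R_j(t),\qquad j=1,\dots,J. \tag{1}$$

Every solution of (1) has $t_*=0$, by the last equation. A nonzero nonnegative solution has $t_0>0$, by the equations involving $t_i'$, and its ratios $t_i/t_0$ solve the elementary system. Conversely, every solution of the elementary system extends to a nonnegative solution of (1), and then $R_j(t)\ge1$ for all $j$.

Next we evaluate (1) approximately on infinitesimals. Define

$$a\oplus b=(1+a)(1+b)-1,\qquad c\ominus b=\frac{c-b}{1+b},\qquad \operatorname{sq}(a)=(a\oplus a)\ominus 2a=\frac{a^2}{1+2a}.$$

Note that $a=c\ominus b$ is equivalent to $a\oplus b=c$.

Consider a program with one input for each unknown of (1). It evaluates $Q_j$ and $R_j$ with $\oplus$ in place of addition and $\operatorname{sq}$ in place of squaring, obtaining $\hat Q_j$ and $\hat R_j$. It then computes $D_j=\hat Q_j\ominus\hat R_j$.

Suppose the inputs $\xi$ are positive infinitesimals, the largest being $\delta$. Each inner sum is computed with error $O(\delta^2)$, and so each square with error $O(\delta^3)$. The later operations add errors $O(\delta^4)$. Hence

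$$\hat R_j=R_j(\xi)+O(\delta^3),\qquad D_j=Q_j(\xi)-R_j(\xi)+O(\delta^3). \tag{2}$$

Call the inputs and the results of the individual $\oplus$ and $\ominus$ steps *signals*. A *term* is $0$, a signal, or twice a signal. Each step is an equation $a\oplus b=c$ among three terms, one of which is a new signal.

We now distribute the signals among *sites*. Give each existing signal a site of its own, where its double also resides. To *copy* a term $a$ into a site, create a new signal $\sigma$ there and insert the equation $a\oplus0=\sigma$. This occurrence of $0$ resides in a new site with no signals.

Just before each original step, copy its two operands into two new sites, and use the copies in that step. At the end, create a *test site* for each $j$. Copy $\hat R_j$ into it as its first signal, and $D_j$ as its second.

Call all the equations, in order, *links*. Every signal and every site occurs in some link, and the following properties hold.

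- **(C1)** The three terms of a link reside in distinct sites, and two links share at most one site.
- **(C2)** Each link defines one signal, which occurs in no earlier link. Its other signals are inputs or are defined earlier.
- **(C3)** A test site occurs only on the right side of links $a\oplus b=c$.

To check (C1), note that original steps now involve pairwise disjoint sites. A copy meets an original step in its source or its target, but never in both. Sources are never targets, and two copies with the same target have different sources.

We also need a stability property.

- **(C4)** Suppose all signals have infinitesimal values and every link holds up to $O(\eta)$, where $0\le\eta\ll1$. Then each signal is within $O(\eta)$ of its exact value computed from the same inputs.

This follows by induction along the links. Changing infinitesimal arguments of $\oplus$ or $\ominus$ by $O(\eta)$ changes the result by $O(\eta)$.

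### 4.2. From circuits to layers

Each link contributes two *blocks*, one *plain* and one *loaded*. Each block $\kappa$ contributes two rows and two columns to a table, labelled $(\kappa,0)$ and $(\kappa,1)$. The cells of this table form $\Omega$. The variable $X$ is the row, and in column $(\kappa,w)$ we set $Y=\kappa$ and $W=w$. A cell is *inner* if its row and column belong to the same block, and *outer* otherwise.

Assign distinct powers of ten $\nu(s)$ and $\nu(\kappa)$ to all sites and blocks, giving the largest to some test site $T$. Suppose $\kappa$ is a block of the link $a\oplus b=c$, whose terms reside in sites $s_a,s_b,s_c$. Put

$$\begin{aligned}\alpha(\kappa,0)&=\nu(\kappa)+\nu(s_c),&\beta(\kappa,0)&=-\nu(\kappa),\\ \alpha(\kappa,1)&=\nu(\kappa)+\nu(s_a),&\beta(\kappa,1)&=-\nu(\kappa)+\nu(s_b)-\nu(s_c).\end{aligned}$$

The *level* $u(\omega)$ of a cell is $\alpha$ of its row plus $\beta$ of its column. Each cell also carries a term $a_\omega$. The terms of a loaded block appear in Table 1, and all other cells carry $0$.

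**Table 1.** Terms and levels of the inner cells of a loaded block. The plain block has the same levels.

| | column $(\kappa,0)$ | column $(\kappa,1)$ |
|---|---|---|
| row $(\kappa,0)$ | $c$ at level $\nu(s_c)$ | $b$ at level $\nu(s_b)$ |
| row $(\kappa,1)$ | $a$ at level $\nu(s_a)$ | $0$ at level $\nu(s_a)+\nu(s_b)-\nu(s_c)$ |

Call the level in the bottom right corner the *private level* of the link.

**Lemma 3.** *The functions $\alpha$ and $\beta$ are injective. The levels $\nu(s)$ and the private levels are all distinct, and $\nu(T)$ is the largest of them. Each outer cell is alone at its level.*

**Proof.** Every difference we need to consider is a combination of distinct powers of ten with integer coefficients in $[-3,3]$. It vanishes only if all coefficients do. Together with (C1), this gives injectivity and distinctness. By (C3), neither $s_a$ nor $s_b$ is $T$, so private levels are smaller than $\nu(T)$.

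The level of an outer cell contains $\nu(\kappa)-\nu(\kappa')$, where $\kappa\ne\kappa'$ are the blocks of its row and column. Another cell at that level must have the same pair of blocks. By injectivity, it must lie in the other row and the other column. Then

$$\nu(s_a)-\nu(s_c)=\pm\big(\nu(s_b')-\nu(s_c')\big),$$

where primes refer to the link of $\kappa'$. So $\{s_a,s_c\}=\{s_b',s_c'\}$. This contradicts (C1), whether the two links are equal or different. □

To build $\rho^-$, go through the levels in increasing order. For each level, list the uniform distribution on its cells. If the level is $\nu(s)$, follow it with one layer for each signal $\sigma$ of $s$, in order. That layer is proportional to the coefficient of $\sigma$ in $a_\omega$. A term involves at most one signal, so $\rho^-$ has depth two.

Choose a *pivot* cell with term $0$ at each level. Also choose, for each signal, a pivot whose term involves that signal. The layers restricted to the pivots form a triangular matrix with nonzero diagonal, so they are linearly independent.

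Obtain $\rho^+$ by appending the point masses at all non-pivot cells, in any order. Its layers form a basis of $\mathbb R^\Omega$, so it is decisive, and its depth is at most three. For fixed $M$, both constructions take polynomial time, since the levels have polynomially many digits.

By Lemma 1, the representations of $\rho^\pm$ are exactly the functions

$$\mu(\omega)=m_{u(\omega)}(1+a_\omega)+r_\omega \tag{3}$$

that satisfy the condition below. Here the signals take values in $\mathbb F$. The residual $r_\omega$ is zero at pivots, which include all outer cells, and is zero everywhere for $\rho^-$.

**Chain condition.** For each level $\ell$ in increasing order, list $m_\ell$ and then $m_\ell\sigma$ for the signals $\sigma$ at that level. For $\rho^+$, append the residuals of the non-pivot cells. Every entry must be positive and infinitesimal relative to its predecessor.

The normalizing constants of the layers are positive reals, so they do not affect this condition.

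### 4.3. Factorizations and solutions

The next two lemmas apply to both $\rho^-$ and $\rho^+$. A *product representation* is a function of the row times a function of the column. We write $\xi_i$ for the input that corresponds to $t_i$.

**Lemma 4.** *In every product representation, the numbers $\operatorname{st}(\xi_i/\xi_0)$, for $0\le i\le n$, exist and solve the elementary system.*

**Proof.** By the chain condition, all signals are positive infinitesimals. In each test site, the second signal is infinitesimal relative to the first.

Let $\tau$ be the first signal of $T$, and let $\eta$ be the largest ratio $r_\omega/m_{u(\omega)}$ over inner cells. For an inner cell, Lemma 3 and the chain condition give

$$r_\omega\ll m_{\nu(T)}\tau\le m_{u(\omega)}\tau.$$

Hence $\eta\ll\tau$.

Take a link $a\oplus b=c$ with private level $\ell$. Both of its blocks have determinant zero, so

$$\begin{aligned}m_{\nu(s_a)}m_{\nu(s_b)}&=m_{\nu(s_c)}m_\ell\,(1+O(\eta)),\\ m_{\nu(s_a)}m_{\nu(s_b)}(1+a)(1+b)&=m_{\nu(s_c)}m_\ell\,(1+c)(1+O(\eta)).\end{aligned}$$

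Dividing gives $a\oplus b=c+O(\eta)$.

Let $\delta$ be the largest input. By (C4) and (2), the two signals of test site $j$ are

$$R_j(\xi)+O(\delta^3+\eta)\qquad\text{and}\qquad Q_j(\xi)-R_j(\xi)+O(\delta^3+\eta).$$

At $T$ this yields $\tau=O(\delta^2+\eta)$. Since $\eta\ll\tau$, we get $\tau=O(\delta^2)$ and $\eta\ll\delta^2$. Thus in every test site the first signal is $O(\delta^2)$ and the second is $o(\delta^2)$. It follows that $Q_j(\xi)-R_j(\xi)=o(\delta^2)$.

By homogeneity, $t=\operatorname{st}(\xi/\delta)$ solves (1). It is nonnegative and has a coordinate equal to one. So $t_0>0$, and the ratios $t_i/t_0=\operatorname{st}(\xi_i/\xi_0)$ solve the elementary system. □

**Lemma 5.** *For every solution $t$ of the elementary system there is a product representation with $\operatorname{st}(\xi_i/\xi_0)=t_i$. It can be taken in the field $\mathbb R(\theta)$ of rational functions of a positive infinitesimal $\theta$.*

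**Proof.** Extend $t$ to a nonnegative solution of (1). Set $\xi_*=\theta^4$. For each other unknown, with value $v$, set its input to $v\theta^3+\theta^6$. By (2), exact evaluation gives

$$\hat R_j=R_j(t)\theta^6+O(\theta^9),\qquad D_j=\theta^8+O(\theta^9).$$

As $R_j(t)\ge1$, we have $0<D_j\ll\hat R_j$. All inputs are at least $\theta^6$, so every exact signal is at least $\theta^{12}/2$.

Put $\varepsilon=\theta^{13}$ and $m_{\nu(s)}=\varepsilon^{\nu(s)}$ for every site $s$. For $\rho^+$, give the $k$th non-pivot cell the residual $\varepsilon^{N+k}$, where $k\ge1$ and $N$ is the largest level in the table.

Now process the links in order. First choose the weight $m_\ell$ of the private level so that the plain block of (3) has determinant zero. This gives $m_\ell=\varepsilon^\ell(1+O(\varepsilon))$. In the loaded block, three cells now have known positive values, and the fourth carries the signal that the link defines. Choose that signal so that this determinant also vanishes. The new signal is infinitesimal, and the link holds up to $O(\varepsilon)$. By (C2) and Lemma 3, these choices leave earlier blocks unchanged.

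By (C4), each signal differs from its exact value by $O(\varepsilon)$. Hence every signal $\sigma$ is positive with $\varepsilon\ll\sigma\ll1$. In each test site, the second signal remains infinitesimal relative to the first.

Each block now has rank one and entries $\varepsilon^{u(\omega)}(1+o(1))$. It is therefore a product $pq$ with

$$p=\varepsilon^{\alpha}(1+o(1)),\qquad q=\varepsilon^{\beta}(1+o(1)).$$

Blocks share no rows or columns, so this defines $p$ on all rows and $q$ on all columns. An outer cell is alone at its level, so we may define the weight of that level as the value of $pq$ at the cell.

Then (3) equals $pq$ everywhere, and $m_\ell=\varepsilon^\ell(1+o(1))$ at every level. Since levels are integers, the bounds on signals and the choice of residuals give the chain condition. □

### 4.4. The independence relations that always hold

**Proof of Theorem 2.** Lemmas 4 and 5 give item 3, and Theorem 1 gives membership in ∃ℝ. Items 1 and 2 remain.

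The first layer that meets a nonempty event is the uniform layer of the least level in that event. Consequently:

$(*)$ If the support of a gamble has a unique cell of least level, the gamble has the sign of its value at that cell.

*Lex-independence:* Take nonempty sets $A$ of rows and $B$ of columns. If $f$ vanishes on $A$, both signs to be compared are zero. Otherwise the support of $f(X)\mathbb I_{A\times B}$ is a rectangle. Its cell of least level is unique, because $\alpha$ and $\beta$ are injective, and the row of that cell does not depend on $B$. By $(*)$, neither does the sign. The argument for functions of the column is the same.

*Kr-independence:* Given any nonempty event, the associated full conditional probability is uniform on the cells of least level in that event. This is the limit of conditioning the product measures proportional to $e^{\alpha}e^{\beta}$, as the real number $e$ decreases to zero.

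*$(X\perp\!\!\!\perp W\mid Y)$:* By Lemma 3, the cells with $Y=\kappa$ have distinct levels. By $(*)$, the product $\varepsilon^\alpha\varepsilon^\beta$ gives the correct sign to every gamble supported on them.

For the last two relations, let $\mu^\circ$ be the representation (3) with $m_\ell=\varepsilon^\ell$ and with $\varepsilon$ and the residuals as in Lemma 5. Give the second signal of each test site the value $\theta^2$, and all other signals the value $\theta$. Multiplying the outer cells of $\mu^\circ$ by arbitrary factors $1+o(1)$ preserves the chain condition, and so gives another representation.

*$(X\perp\!\!\!\perp Y\mid W)$:* Fix $w$. For a row $x$ of block $\kappa$, put

$$p(x)=\mu^\circ(x,(\kappa,w))\,\varepsilon^{-\beta(\kappa,w)}=\varepsilon^{\alpha(x)}(1+o(1)).$$

Change each outer cell $(x,(\kappa',w))$ to $p(x)\varepsilon^{\beta(\kappa',w)}$. The resulting representation is a product on $\{W=w\}$.

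*$(X\perp\!\!\!\perp Y)$:* Put $q(\kappa)=\varepsilon^{\beta(\kappa,0)}+\varepsilon^{\beta(\kappa,1)}$. For a row $x$ of block $\kappa$, put

$$p(x)=\frac{\mu^\circ(x,(\kappa,0))+\mu^\circ(x,(\kappa,1))}{q(\kappa)}=\varepsilon^{\alpha(x)}(1+o(1)).$$

Change each outer cell $(x,(\kappa',w))$, for both values of $w$, to $p(x)\varepsilon^{\beta(\kappa',w)}$. The marginal of the resulting representation on $(X,Y)$ is $pq$. □

### 4.5. Consequences for axioms and representations

An unsolvable instance in Theorem 2 violates both Contraction and Intersection for ns-independence. It does so even though their conclusion holds for lex-independence and kr-independence. The theorem also limits what additional axioms can achieve.

**Corollary 1.** *Consider rational lexicographic probabilities of depth two that satisfy items 1 and 2 of Theorem 2. Unless NP = ∃ℝ, the relation $(X\perp\!\!\!\perp(W,Y))$ has no system of polynomial-size certificates checkable in polynomial time. Unless NP = coNP, neither does its failure.*

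**Proof.** By the reduction, such certificates would give ∃ℝ ⊆ NP or ∃ℝ ⊆ coNP, respectively. Recall that NP ⊆ ∃ℝ. □

Hardness also passes to any concept of independence for sets of lexicographic probabilities that agrees with ns-independence on singletons. By the result for $\rho^+$, it passes to any concept for sets of desirable gambles that agrees with ns-independence on maximal sets, when these are given by their layers.

Finally, the construction controls which factorizations exist.

**Theorem 3.** *Let $S$ be a bounded subset of $[0,\infty)^d$ defined by a finite conjunction of non-strict polynomial inequalities with integer coefficients. There is a rational lexicographic probability of depth two for two variables, with cells $\omega_i,\omega_i'$ for $0\le i\le d$, such that the vectors*

$$\left(\operatorname{st}\frac{\mu(\omega_i)/\mu(\omega_i')-1}{\mu(\omega_0)/\mu(\omega_0')-1}\right)_{i=1}^{d}$$

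*are defined for all product representations $\mu$ and form exactly the set $S$.*

**Proof.** Write each inequality as $g^-+s=g^+$, where $s\ge0$ is a new unknown and $g^\pm$ are nonzero polynomials with nonnegative integer coefficients. Build these polynomials from $t_0=1,t_1,\dots,t_d$ by additions and multiplications, with an unknown for each intermediate value. All unknowns are nonnegative and bounded over $S$. For large $M$ we thus have an elementary system whose solution set projects onto $S$.

Take the corresponding $\rho^-$. Each input $\xi_i$ is an operand of some $\oplus$ step and is therefore copied. So some loaded cell $\omega_i$ carries the term $\xi_i$. Let $\omega_i'$ be the matching plain cell. By (3), $\mu(\omega_i)/\mu(\omega_i')-1=\xi_i$. Lemmas 4 and 5 finish the proof. □

**Example 2.** Let $\gamma$ be a real algebraic number. Its minimal polynomial, up to a change of sign in the variable, and a rational isolating interval define $S=\{|\gamma|\}$. The resulting lexicographic probability has rational entries and factorizes over $\mathbb R(\theta)$. In any such factorization, the standard part in Theorem 3 lies in the field generated by the coefficients of the factors. That field must therefore contain $\gamma$. For the real root of $t^5-t-1$, no factorization over $\mathbb R(\theta)$ has all its coefficients expressible by radicals. □

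## 5. Conclusion

For full conditional probabilities, factorization into nonstandard measures can be tested in polynomial time. Once a point may belong to two layers, the test is ∃ℝ-complete. Lex-independence, kr-independence and the premises of Contraction and Intersection do not reduce this difficulty, even when all of them hold together. This gives a computational reason to consider concepts based on conditioning, such as those in Ref. [7].

By Theorem 1, hardness requires overlapping layers unless P = ∃ℝ, and it requires both variables to have unboundedly many values unless NP = ∃ℝ. We leave open whether the problem is NP-hard when one variable has a fixed number of values.
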